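# A SHORT PROOF OF FAINBERG'S THEOREMS ON FINITE STATE MARKOV PROCESSES WITH COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns the existence of stationary strategies that maximize the long-run average gain of a controlled Markov chain with finitely many states.

For finite control sets such strategies always exist [1], [2], [3]. For compact control sets they may fail to exist, even if the gains and transition probabilities are continuous [4]. Extending a result of Martin-Löf [5], Fainberg [6] proved that they exist for compact control sets, upper semi-continuous gains and continuous transition probabilities in each of two cases: (i) every stationary strategy has a single ergodic class, transient states being allowed; (ii) at every state, the convex hull of the available transition vectors has finitely many extreme points.

The two cases are treated separately in [6]. Case (i) uses continuity of the stationary distribution, the optimality equations of finite submodels, a uniform bound on their solutions, and truncation of the gains. Case (ii), for which I know no other published proof, uses concave majorants of the gains, subdivision of polyhedra, a limit of $\varepsilon$-optimal strategies, and removal of randomization.

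Here both cases are deduced from one lemma, and none of these steps is needed. The lemma and case (i) are in Section 3, and case (ii) is in Section 4. As in [6], the gains may be unbounded below, and the average may be taken as a lower or an upper limit. No result on average-gain control is assumed, not even for finite control sets.

The tools are known. Letting the discount factor tend to one is classical, and Lemma 2 is Blackwell's argument [1]. The invariance of limits of discounted occupation measures is standard in the convex analytic approach (see [7]). Descriptions of the value as the least excessive function satisfying side conditions go back to Denardo and Fox [8]. The closest to Lemma 1 is that of Renault and Venel [9], whose side conditions range over all invariant measures. The finite control sets in Section 4, made of the vertices and one limit point, are taken from the proof of Lemma 8 in [6]. What is added here is that a side condition for a single stationary strategy suffices. Since excessiveness does not involve the gains, it can then be checked at the vertices, and the gains never have to be modified.

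**2.** We keep the model of [6]. The state space is $X=\{1,\dots,s\}$. A control $a\in A_x$ used in state $x$ earns $q_x(a)\in\mathbb R$ and moves the process to $z$ with probability $p_x(z|a)$. Throughout we assume:

**(C)** *The sets $A_x$ are non-empty and compact, the functions $q_x$ are upper semi-continuous, and the functions $p_x(z|\cdot)$ are continuous.*

A strategy $\pi$ chooses $a_t\in A_{x_{t-1}}$, possibly at random, as a measurable function of the history $x_0,a_1,\dots,x_{t-1}$. By (C) the gains are bounded above, so the averages

$$\frac1N\,\mathbf E_x^\pi\sum_{t=1}^N q_{x_{t-1}}(a_t)$$

are well defined in $[-\infty,\infty)$. Write $W_x(\pi)$ and $\overline W_x(\pi)$ for their lower and upper limits as $N\to\infty$. Functions on $X$ are regarded as column vectors. Inequalities, limits and addition of constants are understood coordinatewise.

A *selector* is a point $\psi$ of the compact set $A_1\times\dots\times A_s$. We identify it with the *stationary* strategy $a_t=\psi(x_{t-1})$, and write $P(\psi)$ and $q(\psi)$ for its transition matrix and gain vector. For $0<\beta<1$ consider the stochastic matrices

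$$M(\psi)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P^t(\psi),\qquad R_\beta(\psi)=(1-\beta)\sum_{t=0}^\infty\beta^tP^t(\psi).$$

The first limit exists for every finite Markov chain, and its rows coincide if there is a single ergodic class ([10], Appendix A). Since Cesàro convergence implies Abel convergence to the same limit,

$$W(\psi)=\overline W(\psi)=M(\psi)q(\psi)=\lim_{\beta\uparrow1}R_\beta(\psi)q(\psi).\tag{1}$$

We call a selector $\psi$ *optimal* if $\overline W(\pi)\le W(\psi)$ for every strategy $\pi$. Such a selector maximizes both $W_x$ and $\overline W_x$ for all $x$ at once.

We also need the discounted Bellman equation. Consider the map $T$ of $\mathbb R^s$ into itself given by

$$(Tv)(x)=\max_{a\in A_x}\Big\{(1-\beta)q_x(a)+\beta\sum_z p_x(z|a)v(z)\Big\}.$$

The maximum is attained by (C), and $T$ is a contraction in the maximum norm $\|\cdot\|$. Let $v_\beta$ be its fixed point, and let $\varphi_\beta$ be a selector attaining the maxima for $v=v_\beta$. Then, for every selector $\psi$,

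$$v_\beta\ge(1-\beta)q(\psi)+\beta P(\psi)v_\beta,\tag{2}$$

with equality for $\psi=\varphi_\beta$. Iterating (2) gives

$$v_\beta=R_\beta(\varphi_\beta)q(\varphi_\beta)\ge R_\beta(\psi)q(\psi).\tag{3}$$

**3.** Call a vector $u\in\mathbb R^s$ *excessive* if $P(\psi)u\le u$ for every selector $\psi$, that is, if

$$\sum_z p_x(z|a)u(z)\le u(x)\qquad\text{for all }x\in X,\ a\in A_x.$$

**Lemma 1.** *Under (C) there is a selector $\varphi$ with the following property: if $u$ is excessive and $u\ge W(\varphi)$, then $u\ge\overline W(\pi)$ for every strategy $\pi$.*

**PROOF.** By compactness, choose $\beta_n\to1$ so that $\varphi_n=\varphi_{\beta_n}$ converges to a selector $\varphi$ and $R_n=R_{\beta_n}(\varphi_n)$ converges to a stochastic matrix $L$. (If the $A_x$ are not metrizable, use a net in place of a sequence.) Passing to the limit in the identity

$$R_n=(1-\beta_n)I+\beta_nR_nP(\varphi_n)$$

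gives $L=LP(\varphi)$, and therefore $L=LM(\varphi)$.

Let $u\ge W(\varphi)$ be excessive. Then $R_nu\le u$ for all $n$, so $Lu\le u$. By (3) we have $v_{\beta_n}=R_nq(\varphi_n)$, and by upper semi-continuity $\limsup_n q(\varphi_n)\le q(\varphi)$. As the $R_n$ are stochastic, it follows that

$$\limsup_n v_{\beta_n}\le Lq(\varphi)=LM(\varphi)q(\varphi)=LW(\varphi)\le Lu\le u.$$

Given $\varepsilon>0$, we can thus fix $\beta<1$ for which $v=v_\beta$ satisfies $v\le u+\varepsilon$.

Now take any strategy $\pi$ and initial state $x$, and write $\mathbf E=\mathbf E_x^\pi$. Since $u$ is excessive, $\mathbf Eu(x_t)$ is non-increasing in $t$, so $\mathbf Ev(x_t)\le u(x)+\varepsilon$. Inequality (2) covers every control at every state, and so gives

$$\mathbf Eq_{x_{t-1}}(a_t)\le\frac{\mathbf Ev(x_{t-1})-\beta\,\mathbf Ev(x_t)}{1-\beta}\le\frac{\mathbf Ev(x_{t-1})-\mathbf Ev(x_t)}{1-\beta}+u(x)+\varepsilon.$$

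Averaging over $t=1,\dots,N$, we obtain

$$\frac1N\,\mathbf E\sum_{t=1}^Nq_{x_{t-1}}(a_t)\le\frac{2\|v\|}{(1-\beta)N}+u(x)+\varepsilon.$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 1** (Fainberg). *Assume (C), and suppose that the chain of every selector has a single ergodic class, with or without transient states. Then some stationary strategy is optimal.*

**PROOF.** Take $\varphi$ from Lemma 1. The rows of $M(\varphi)$ coincide, so $W(\varphi)$ is a constant vector and hence is excessive. Apply the lemma with $u=W(\varphi)$. ∎

**4.** In case (ii) the excessive vector will come from a model with finite control sets.

**Lemma 2.** *Let $B=B_1\times\dots\times B_s$, where the sets $B_x\subset A_x$ are finite and non-empty. There is a selector $\varphi^*\in B$ such that $u=W(\varphi^*)$ satisfies*

$$u\ge P(\psi)u\quad\text{and}\quad u\ge W(\psi)\qquad\text{for all }\psi\in B.$$

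**PROOF.** Form $v_\beta$ and $\varphi_\beta$ for the model with control sets $B_x$. As $B$ is finite, $\varphi_\beta$ equals one and the same selector $\varphi^*$ along some sequence $\beta\uparrow1$. By (1) and (3), $v_\beta\to W(\varphi^*)$ along this sequence. The two assertions are the limits of (2) and (3). ∎

Let $Y_x=\{p_x(\cdot|a):a\in A_x\}$. This is a compact set of row vectors, so its convex hull $[Y_x]$ is also compact. The extreme points of $[Y_x]$ lie in $Y_x$, and by Minkowski's theorem every point of $[Y_x]$ is a convex combination of them.

**Theorem 2** (Fainberg). *Assume (C), and suppose that each $[Y_x]$ has finitely many extreme points. Then some stationary strategy is optimal.*

**PROOF.** Take $\varphi$ from Lemma 1. Let $B_x$ consist of $\varphi(x)$ and, for each extreme point $y$ of $[Y_x]$, one control $a$ with $p_x(\cdot|a)=y$. Take $\varphi^*$ and $u=W(\varphi^*)$ from Lemma 2. Since $\varphi\in B$, we have $u\ge W(\varphi)$. The linear inequality $yu\le u(x)$ holds at every extreme point $y$ of $[Y_x]$, and hence for all $y\in Y_x$. Thus $u$ is excessive, and Lemma 1 gives $\overline W(\pi)\le W(\varphi^*)$ for every $\pi$. ∎

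**Corollary** [6]. *Every two-state model satisfying (C) has a stationary optimal strategy.*

Indeed, each $[Y_x]$ is then a segment or a point.

**REMARK.** The same two lemmas also give Fainberg's later theorem [11] (see also [12]): under (C) alone, for each $\varepsilon>0$ there is a stationary $\varepsilon$-optimal strategy. Take $\varphi$ from Lemma 1, and choose finite sets $B_x^1\subset B_x^2\subset\dots\subset A_x$ that contain $\varphi(x)$ and whose transition vectors together are dense in $Y_x$. By Lemma 2, the corresponding vectors $u_k=W(\varphi_k^*)$ form a non-decreasing sequence. They are bounded above, so they converge to some $u\ge W(\varphi)$. The inequality $yu\le u(x)$ holds on a dense subset of $Y_x$, so $u$ is excessive. By Lemma 1, for large $k$ we have $\overline W(\pi)\le u\le W(\varphi_k^*)+\varepsilon$ for every $\pi$.
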